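\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\lcm}{lcm}
\DeclareMathOperator{\rank}{rank}
\allowdisplaybreaks

\begin{document}

\title{Erasure-Preserving Kernels over $\Z/q\Z$ Have \\ Exponent at Most $1/2$ When $q$ Is Even and Composite}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sakai, Iwata, and Fujisaki found the asymptotic distribution of multilevel polarization for a class of erasure channels over $\Z/q\Z$ under Ar{\i}kan's kernel.
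We ask how far their theory extends to larger linear kernels, which over fields give better error exponents.
Its gcd/lcm recursion extends precisely to the kernels whose flag minors are all zero or units.
For every even composite $q$, we prove that these kernels have exponent at most $1/2$, with equality only for rewirings of Ar{\i}kan's recursion.
For every other $q$, the value $1/2$ can be exceeded.
For even composite $q$, we also prove a strong converse that assumes no recursive structure: such a kernel of size $\ell$ has all but $\mathrm{o}(\ell)$ of its partial distances at most $\ell^{1/2+\mathrm{o}(1)}$.
\end{abstract}

\section{Introduction}

The polar codes of Ar{\i}kan \cite{arikan} have block error probability roughly $2^{-\sqrt{N}}$ at length $N$ under successive cancellation (SC) decoding \cite{at}.
The standard way to improve the exponent $1/2$ is to enlarge the $2 \times 2$ kernel.
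Exponents close to $1$ are attained by large binary kernels \cite{ksu} and by Reed--Solomon kernels over large fields \cite{mori}.

Over $\Z/q\Z$ with composite $q$, polarization can have several levels \cite{park, sahebi, nasser}, whose proportions are hard to determine.
Sakai, Iwata, and Fujisaki \cite{source, journal} determined them exactly for the erasure channels introduced in \cite{itw}.
Their analysis rests on the fact that the $2 \times 2$ kernel acts on erasure patterns by gcd and lcm.

We ask whether this exact theory can be combined with a better exponent.
Theorems~\ref{th:char} and~\ref{th:dist} identify the linear kernels that act by gcd and lcm, which we call \emph{erasure-preserving}, and show that the nontrivial ones have the asymptotic distribution found in \cite{source}.
Our main results are two converses for these kernels when $q$ is even and composite.
Theorem~\ref{th:exponent} bounds their exponent by $1/2$ and describes all cases of equality.
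Theorem~\ref{th:strong} and Corollary~\ref{cor:sc} show that the square-root barrier for SC decoding remains at every positive rate even if a new erasure-preserving transform is designed for each block length.
If $4$ divides $q$, every linear kernel with exponent above $1/2$ changes the asymptotic distribution itself, already for the ordinary $q$-ary erasure channel (Corollary~\ref{cor:four}).
The exponent bound fails for $q = 2$ and for every odd $q$ (Corollary~\ref{cor:dichotomy}).

\section{Preliminaries}

\subsection{Basic Notations of Kernels and Polar Transforms}

Let $q \ge 2$, $\Z_q \coloneqq \Z/q\Z$, $[\ell] \coloneqq \{1, \dots, \ell\}$, and $(x)^{+} \coloneqq \max\{x, 0\}$.
A \emph{kernel} is an invertible $\ell \times \ell$ matrix $K$ over $\Z_q$, $\ell \ge 2$, with rows $g_1, \dots, g_\ell$.
We write $K_k$ for the matrix of the first $k$ rows and $C_k$ for their span, with $C_0 = \{0\}$.
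For $B \subset [\ell]$ with $|B| = k$, the \emph{flag minor} $\Delta(B)$ is the determinant of the columns $B$ of $K_k$, with $\Delta(\emptyset) = 1$.

Let $u_1, \dots, u_\ell$ be independent and uniform on $\Z_q$, and send $\sum_k u_k g_k$ through $\ell$ independent copies of a channel $W$.
The synthetic channel $W^{k}$ has input $u_k$, and its output consists of the $\ell$ channel outputs and $u_{k+1}, \dots, u_\ell$.
Thus our rows are numbered so that $u_\ell$ is decoded first.
For $\bs \in [\ell]^n$, put $W^{\bs} \coloneqq (\cdots(W^{s_1})^{s_2} \cdots)^{s_n}$.
The transform studied in \cite{source} has $g_1 = (\gamma, 1)$ and $g_2 = (1, 0)$, where $\gamma$ is a unit.

The \emph{partial distance} $D_k$ is the least Hamming weight of a word in $C_k \setminus C_{k-1}$, and the \emph{exponent} of $K$ is
\begin{align}
\mathsf{E}(K) \coloneqq \frac{1}{\ell} \sum_{k=1}^{\ell} \log_\ell D_k .
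\end{align}
Korada, \c{S}a\c{s}o\u{g}lu, and Urbanke \cite{ksu} proved that this quantity governs the SC error probability of binary polar codes, and Mori and Tanaka \cite{mori} treated general finite fields.

\subsection{Multilevel Polarization of Generalized Erasure Channels}

\begin{definition}[\cite{itw, source}]
For a probability vector $\eps = (\eps_d)_{d|q}$, the channel $V_\eps$ on $\Z_q$ draws a divisor $d$ with probability $\eps_d$, independently of the input $x$, and outputs $(d, x \bmod d)$.
We call it \emph{ordinary} if $\eps_1 + \eps_q = 1$.
\end{definition}

For a prime power $p^a | q$, always with $a \ge 1$, put
\begin{align}
z_{p,a}(\eps) \coloneqq \sum_{d|q \,:\, p^a | d} \eps_d .
\end{align}
Let $\eps^{\ast}$ be the law of $\lcm\{ p^a : U \le z_{p,a}(\eps) \}$, where $U$ is uniform on $[0,1]$ and $\lcm \emptyset = 1$.
It is the only distribution that has the same values $z_{p,a}$ as $\eps$ and under which the events $\{ p^a | d \}$ are nested.
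For the $2 \times 2$ kernel, the results of \cite[Lemmas~4 and~6, Theorem~3]{source} say that the limiting proportion of synthetic channels revealing exactly $x \bmod d$ is $\eps_d^{\ast}$.
Ordinary channels have $\eps^{\ast} = \eps$, so they produce no intermediate level.
In a related observation, Abbe and Wigderson \cite{abbe} noted that the erasure behavior of Ar{\i}kan's transform is the same over every field.

\subsection{Totally Unimodular Matrices and Regular Subspaces}
\label{sect:regular}

A real matrix is \emph{totally unimodular} (TU) if all its minors lie in $\{0, \pm 1\}$.
We use three classical theorems.
\begin{itemize}
\item
(Tutte; see \cite[Theorem~6.6.3]{oxley}.) A matroid representable over $\mathbb{F}_2$ and over a field of odd characteristic is represented by a TU matrix.
\item
(Gomory; see \cite[Theorem~19.3]{schrijver}.) A $\{0, \pm 1\}$-matrix with no minor equal to $\pm 2$ is TU.
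\item
(Camion; see \cite[Chapter~10]{oxley}.) Two TU matrices with the same support differ by sign changes of rows and columns.
\end{itemize}

Let $I$ be a finite set and $X \subset \R^I$ a subspace.
An \emph{information set} of $X$ is a set $B \subset I$ for which the restriction $X \to \R^B$ is bijective.
For $H \subset I$, let $X|_H$ be the restriction of $X$ to $H$, and let $X[H] \subset \R^H$ consist of the vectors of $X$ that vanish outside $H$.
Given positive weights $(w_i)_{i \in I}$, put
\begin{align}
b(X) \coloneqq \sum_{B} w^B , \qquad w^B \coloneqq \prod_{i \in B} w_i ,
\end{align}
where $B$ runs over the information sets of $X$. In particular, $b(\{0\}) = 1$.

We call $X$ \emph{regular} if it is the row space of an integer matrix of full row rank whose maximal minors lie in $\{0, \pm 1\}$; this includes $X = \{0\}$.
Then, for each information set $B$, the generator matrix that is the identity on $B$ is TU, and its rows form a basis of the lattice $X \cap \Z^I$.
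This gives the following facts for regular $X$.
\begin{itemize}
\item[(R1)]
The Gram determinant of $X \cap \Z^I$ for the form $\sum_i w_i x_i^2$ is $b(X)$, by the Cauchy--Binet formula.
\item[(R2)]
The spaces $X|_H$ and $X[I \setminus H]$ are regular, and every integer vector of $X|_H$ extends to an integer vector of $X$. (Choose $B$ with $|B \cap H|$ maximal.)
\item[(R3)]
If some vector of $X$ is nonzero at $i$, then some integer vector of $X$ equals $1$ at $i$. (Choose $B \ni i$.)
\end{itemize}

Kashyap showed that the binary codes of regular matroids are not asymptotically good; see \cite[Section~6]{ggw}.
That result concerns minimum distances, whereas $D_k$ can be much larger than the minimum distance of $C_k$.
Regular flag matroids are studied in \cite{jarra, bernstein}.
In particular, Bernstein and Vaduthala \cite{bernstein} proved that a full flag matroid is regular if and only if it is binary and ternary.
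Lemma~\ref{lem:lift} below is a version of their result for $\Z_q$.

\section{Main Results}

We first describe how an arbitrary kernel acts on erasures.
For a pattern $\bd = (d_1, \dots, d_\ell)$ of divisors of $q$, let $\mathcal{N}(\bd) \coloneqq d_1 \Z_q \times \dots \times d_\ell \Z_q$, and define a divisor $\phi_k(\bd)$ of $q$ by
\begin{align}
\phi_k(\bd) \, \Z_q = \big\{ u_k \ \big| \ u_1 g_1 + \dots + u_k g_k \in \mathcal{N}(\bd) \text{ for some } u_1, \dots, u_{k-1} \big\} .
\label{eq:phi}
\end{align}
For the $2 \times 2$ kernel of \cite{source}, we have $\phi_1 = \lcm(d_1, d_2)$ and $\phi_2 = \gcd(d_1, d_2)$.

\begin{lemma}
\label{lem:closure}
The channel $V_\eps^{k}$ is equivalent to $V_{\eps^k}$, where $\eps^k$ is the law of $\phi_k(\bd)$ for independent $d_1, \dots, d_\ell$ with law $\eps$.
Moreover, every pattern satisfies
\begin{align}
\prod_{k=1}^{\ell} \phi_k(\bd) = \prod_{i=1}^{\ell} d_i .
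\label{eq:product}
\end{align}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:closure}]
The output reveals $\bd$, the symbols $u_{k+1}, \dots, u_\ell$, and the coset of $\mathcal{N}(\bd)$ that contains the transmitted word.
Given these, $u_k$ is uniform on a coset of \eqref{eq:phi}.
That coset is therefore a sufficient statistic, and $\bd$ is independent of $u_k$, which proves the first claim.
The group \eqref{eq:phi} is isomorphic to $(\mathcal{N}(\bd) \cap C_k)/(\mathcal{N}(\bd) \cap C_{k-1})$.
Multiplying the orders gives $\prod_k q/\phi_k(\bd) = |\mathcal{N}(\bd)| = \prod_i q/d_i$.
\end{IEEEproof}

By iteration, $V_\eps^{\bs}$ is an erasure channel with some vector $\eps^{\bs}$.
Following \cite{source}, we put $\mu_d^{(n)} \coloneqq \ell^{-n} \sum_{\bs \in [\ell]^n} \eps_d^{\bs}$.

\begin{definition}
A kernel is \emph{erasure-preserving} if the synthetic channels of ordinary erasure channels are again ordinary, that is, if $\phi_k(\bd) \in \{1, q\}$ for all $k$ and all $\bd \in \{1, q\}^\ell$.
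\end{definition}

For prime $q$, every kernel has this property. In general it is characterized as follows.

\begin{theorem}
\label{th:char}
For a kernel $K$ over $\Z_q$, the following are equivalent:
\begin{itemize}
\item[(a)] $K$ is erasure-preserving;
\item[(b)] every flag minor of $K$ is zero or a unit;
\item[(c)] each $\phi_k$ is an expression built from $d_1, \dots, d_\ell$ by gcd and lcm.
\end{itemize}
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{th:char}]
Clearly (c) implies (a).
Assume (a), let $|B| = k$, and take $d_i = q$ on $B$ and $d_i = 1$ elsewhere.
If $\phi_j(\bd) = q$ for all $j \le k$, then no nonzero word of $C_k$ vanishes on $B$, so $\Delta(B)$ is a unit.
Otherwise $\phi_j(\bd) = 1$ for some $j \le k$, and a row vector $u$ with $u_j = 1$ annihilates the columns $B$ of $K_k$.
Multiplication by the adjugate gives $\Delta(B) u = 0$, so $\Delta(B) = 0$.
This proves (b).

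Assume (b). For $S \subset [\ell]$, put
\begin{align}
r_k(S) \coloneqq \max\{ |B \cap S| : |B| = k, \ \Delta(B) \ne 0 \} , \qquad f_k(S) \coloneqq r_k(S) - r_{k-1}(S) .
\label{eq:f}
\end{align}
For every prime $p|q$, the number $r_k(S)$ is the rank modulo $p$ of the columns $S$ of $K_k$.
Hence $f_k(S) \in \{0, 1\}$ and $\sum_k f_k(S) = |S|$.
Take $B$ attaining the maximum, and consider the generator matrix of $C_k$ that is the identity on $B$.
Its entry in row $i' \in B \setminus S$ and column $i \in S \setminus B$ is $\pm \Delta(B \cup \{i\} \setminus \{i'\}) / \Delta(B)$, which is zero by maximality.
So the restriction $C_k|_S$ has exactly $q^{r_k(S)}$ elements. There are two cases.
\begin{itemize}
\item
If $f_k(S) = 0$, then $C_k|_S = C_{k-1}|_S$, so some $x \in g_k + C_{k-1}$ vanishes on $S$.
\item
If $f_k(S) = 1$, then $C_k|_S / C_{k-1}|_S$ is cyclic of order $q$ with generator $g_k|_S$.
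Since characters of a subgroup extend to $\Z_q^S$, some $y$ supported on $S$ satisfies $\langle g_k, y \rangle = 1$ and $\langle g_j, y \rangle = 0$ for $j < k$.
\end{itemize}
Such $x$ and $y$ cannot both exist. Consequently $f_k$ is increasing, and
\begin{align}
D_k = \min\{ \ell - |S| : f_k(S) = 0 \} .
\label{eq:Df}
\end{align}

Now fix $\bd$ and $p^a | q$, let $p^r$ be the exact power of $p$ in $q$, and take $S = \{ i : p^a | d_i \}$.
If $f_k(S) = 1$, pairing a word in \eqref{eq:phi} with $y$ gives $p^a | u_k$, so $p^a | \phi_k(\bd)$.
If $f_k(S) = 0$, then $p^{a-1} (q/p^r) \, x \in \mathcal{N}(\bd)$, so $p^a \nmid \phi_k(\bd)$.
Thus
\begin{align}
p^a \mid \phi_k(\bd) \iff f_k(\{ i : p^a | d_i \}) = 1 .
\label{eq:boolean}
\end{align}
As $f_k$ is increasing, this says that $\phi_k(\bd) = \lcm_{S : f_k(S) = 1} \gcd_{i \in S} d_i$, which is (c).
\end{IEEEproof}

The next theorem relates these conditions to the asymptotic distribution.

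\begin{theorem}
\label{th:dist}
Let $K$ be a kernel over $\Z_q$.
\begin{itemize}
\item[(i)]
If $K$ is erasure-preserving and $\mathsf{E}(K) > 0$, then for every $\eps$, every $d|q$, and every $\delta \in (0,1)$,
\begin{align}
\lim_{n \to \infty} \frac{1}{\ell^n} \Big| \Big\{ \bs \in [\ell]^n \ \Big| \ \eps_d^{\bs} > 1 - \delta \Big\} \Big| = \lim_{n \to \infty} \mu_d^{(n)} = \eps_d^{\ast} .
\end{align}
\item[(ii)]
Let $p|q$ be a prime and $p^r$ its exact power in $q$. If $K \bmod p^r$ is not erasure-preserving, then every ordinary erasure channel with $0 < \eps_1 < 1$ satisfies
\begin{align}
\inf_{n \ge 1} \sum_{d|q \,:\, 1 < d < q} \mu_d^{(n)} > 0 .
\label{eq:intermediate}
\end{align}
\end{itemize}
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{th:dist}]
(i) Let $\psi_k(z)$ be the probability that $f_k(S) = 1$ when $S$ contains each position independently with probability $z$.
Each $\psi_k$ is increasing, $\sum_k \psi_k(z) = \ell z$, and \eqref{eq:boolean} gives $z_{p,a}(\eps^k) = \psi_k(z_{p,a}(\eps))$.
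So, for independent uniform $s_1, s_2, \ldots \in [\ell]$, the sequence $M_n = z_{p,a}(\eps^{s_1 \cdots s_n})$ is a bounded martingale.

Let $k$ be least with $D_k \ge 2$.
By \eqref{eq:Df}, the kernel $K \bmod p$ has the same partial distances as $K$.
Hence $C_{k-1} \bmod p$ is spanned by $k-1$ unit vectors, and $g_k \bmod p$ has $D_k$ nonzero entries in the other positions.
The value $f_k(S)$ is $1$ exactly when $S$ contains one of these entries, so $\psi_k(z) - z \ge z(1-z)$.
It follows that $\Ex[M_n (1 - M_n)] \le \ell \, \Ex|M_{n+1} - M_n| \to 0$, and $M_n$ converges almost surely to $0$ or $1$.

Thus $\eps^{s_1 \cdots s_n}$ converges almost surely to the point mass at a random divisor $d_\infty$, with $\Pr\{ p^a | d_\infty \} = z_{p,a}(\eps)$.
All the martingales are driven by the same increasing maps, so the events $\{ p^a | d_\infty \}$ are nested.
Hence $d_\infty$ has law $\eps^{\ast}$, and both limits follow.

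(ii) Let $\bd$ be any pattern and $S = \{ i : p | d_i \}$.
There are exactly $|S|$ indices $k$ for which $g_k|_S$ is linearly independent modulo $p$ of the preceding restricted rows.
For each of them, \eqref{eq:phi} gives $p | \phi_k(\bd)$.
Therefore $z_{p,1}(\mu^{(n)})$ is nondecreasing in $n$.
By \eqref{eq:product}, the mean of the $p$-adic valuation $v_p(d)$ under $\mu^{(n)}$ does not depend on $n$.
Hence
\begin{align}
z_{p,1}(\mu^{(n)}) - \frac{1}{r} \sum_{d|q} v_p(d) \, \mu_d^{(n)} = \sum_{d \,:\, 0 < v_p(d) < r} \Big( 1 - \frac{v_p(d)}{r} \Big) \mu_d^{(n)}
\label{eq:monotone}
\end{align}
is nondecreasing.
By the hypothesis and the Chinese remainder theorem, $0 < v_p(\phi_k(\bd)) < r$ for some $k$ and some $\bd \in \{1, q\}^\ell$.
This pattern has positive probability, so \eqref{eq:monotone} is positive at $n = 1$.
\end{IEEEproof}

We turn to the exponent.
The plan is to lift an erasure-preserving kernel to the integers and compare its partial distances with Euclidean distances, whose product is a determinant.

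\begin{lemma}
\label{lem:lift}
Let $q \ge 4$ be even and let $K$ be erasure-preserving.
There is an integer matrix $\tilde{K}$ whose flag minors lie in $\{0, \pm 1\}$ and vanish for the same sets $B$ as those of $K$.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:lift}]
Suppose that the first $k-1$ rows $\tilde{K}_{k-1}$ have been constructed.
Append to $K_k$ a column $(0, \dots, 0, 1)^{\mathsf{T}}$ with label $\ast$.
Up to sign, the maximal minors of the resulting matrix $A$ are the flag minors of orders $k$ and $k-1$, so each is zero or a unit.

We claim that some $k \times (\ell+1)$ TU matrix $A'$ has its nonzero maximal minors in the same places as $A$.
If $q$ has an odd prime factor $p$, then $A \bmod 2$ and $A \bmod p$ represent the same matroid, and Tutte's theorem applies.
Otherwise $4|q$.
Multiply $A \bmod 4$ by the inverse of one of its invertible $k \times k$ submatrices.
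All minors of the result, including its entries, are $0$ or $\pm 1$ modulo $4$.
Its lift with entries in $\{0, \pm 1\}$ is TU by Gomory's theorem, and serves as $A'$.

Choose $B$ with $|B| = k-1$ and $\Delta(B) \ne 0$.
Normalize $A'$ to be the identity on $B \cup \{\ast\}$, with $\ast$ belonging to the last row, and then delete the column $\ast$.
Likewise, let $A''$ be $\tilde{K}_{k-1}$ normalized to be the identity on $B$.
The first $k-1$ rows of $A'$ and the matrix $A''$ are TU.
They have the same support, since in both the entry $(i', i)$ with $i \notin B$ is nonzero exactly when $\Delta(B \cup \{i\} \setminus \{i'\}) \ne 0$.
By Camion's theorem, they are equal after sign changes of rows and columns of $A'$.
Take the last row of $A'$ as the $k$th row of $\tilde{K}$.
Then $\tilde{K}_k$ has the same maximal minors as $A'$ up to sign, as required.
\end{IEEEproof}

For such a lift, let $\tilde{g}_k$ be the $k$th row and $X_k$ the real span of the first $k$ rows.
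Each $X_k$ is regular, and these rows form a basis of $X_k \cap \Z^\ell$.
By \eqref{eq:f}, we have $r_k(S) = \dim X_k|_S$, so
\begin{align}
f_k(S) = 0 \iff \text{some vector of } X_k \setminus X_{k-1} \text{ vanishes on } S .
\label{eq:freal}
\end{align}
Let $g_k^{\perp}$ be the component of $\tilde{g}_k$ orthogonal to $X_{k-1}$, and put $c_k \coloneqq \| g_k^{\perp} \|_2^2$. Then
\begin{align}
\prod_{k=1}^{\ell} c_k = (\det \tilde{K})^2 = 1 .
\label{eq:det}
\end{align}
For electrical networks, the next lemma is the familiar comparison of a minimum cut with an effective conductance (cf.\ \cite{duffin}).

\begin{lemma}
\label{lem:l1}
In the setting of Lemma~\ref{lem:lift}, it holds that $D_k \le \| g_k^{\perp} \|_1 \le \sqrt{\ell c_k}$ for every $k$.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:l1}]
Among the minimizers of $\|v\|_1$ on $\tilde{g}_k + X_{k-1}$, take one whose zero set $S$ is maximal.
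Suppose that a nonzero $x \in X_{k-1}$ vanishes on $S$.
Then $\|v + \tau x\|_1$ is affine in $\tau$ near $0$, hence constant by minimality.
Moving $\tau$ in a suitable direction until another coordinate vanishes contradicts the choice of $v$.
So $S$ contains an information set $B$ of $X_{k-1}$.

Replacing $\tilde{g}_k$ by $v$ changes no flag minor.
Thus, for $i \notin B$, the entry $v_i$ is up to sign the ratio of the flag minors of $\tilde{K}$ on $B \cup \{i\}$ and on $B$.
It follows that $v \in \{0, \pm 1\}^\ell$.
By \eqref{eq:Df} and \eqref{eq:freal}, we get $D_k \le \ell - |S| = \|v\|_1 \le \| g_k^{\perp} \|_1$.
The second inequality is the Cauchy--Schwarz inequality.
\end{IEEEproof}

To describe the extremal kernels, we need one more notion.

\begin{definition}
\label{def:type}
A system $(f_1, \dots, f_\ell)$ of Boolean functions on the subsets of an $\ell$-set is of \emph{Ar{\i}kan type} if either $\ell = 1$ and $f_1(S) = |S|$, or $\ell = 2m$ and the positions can be split into $m$ pairs so that
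\begin{align}
f_j(S) = f_j'(\{\text{pairs meeting } S\}) , \qquad f_{m+j}(S) = f_j''(\{\text{pairs contained in } S\}) \qquad (1 \le j \le m)
\end{align}
for two systems $(f_j')$ and $(f_j'')$ of Ar{\i}kan type on the set of pairs.
\end{definition}

By \eqref{eq:boolean}, such a system takes the lcm and the gcd of each pair, and then processes the lcm's and the gcd's separately in the same manner.
It is Ar{\i}kan's recursion, with the pairings chosen freely in each branch.

\begin{theorem}
\label{th:exponent}
Let $q \ge 4$ be even. Every erasure-preserving kernel $K$ of size $\ell$ over $\Z_q$ satisfies
\begin{align}
\prod_{k=1}^{\ell} D_k \le \ell^{\ell/2} , \qquad \text{that is,} \qquad \mathsf{E}(K) \le \frac{1}{2} .
\end{align}
Equality holds if and only if the system \eqref{eq:f} is of Ar{\i}kan type. In particular, it requires $\ell$ to be a power of two.
\end{theorem}

The case of equality uses the following lemma, which is proved in the Appendix.
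A \emph{circuit} of a subspace $X$ is a nonzero vector of $X^{\perp}$ with minimal support, scaled so that its largest absolute entry is $1$.

\begin{lemma}
\label{lem:hadamard}
Let $h_1, \dots, h_\ell \in \{\pm 1\}^\ell$ be pairwise orthogonal, and let $X_k$ be the span of $h_1, \dots, h_k$.
Suppose that, for each $k$, the circuits $y$ of $X_{k-1}$ have entries in $\{0, \pm 1\}$, and that $|\langle y, h_k \rangle|$ takes at most one nonzero value on them.
Then the system defined by \eqref{eq:freal} is of Ar{\i}kan type.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{th:exponent}]
The inequality follows by multiplying the bounds of Lemma~\ref{lem:l1} and using \eqref{eq:det}.
For a system of Ar{\i}kan type, \eqref{eq:Df} gives $D_j = 2 D_j'$ and $D_{m+j} = D_j''$.
By induction, the product is $2^m m^{m/2} m^{m/2} = \ell^{\ell/2}$.

Conversely, suppose that equality holds.
Then the Cauchy--Schwarz inequality in Lemma~\ref{lem:l1} is tight for each $k$, so $g_k^{\perp}$ is a multiple of some $h_k \in \{\pm 1\}^\ell$.
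The support of a circuit $y$ of $X_{k-1}$ lies in $B \cup \{i\}$ for some information set $B$ of $X_{k-1}$ and some $i \notin B$.
The vectors of $X_{k-1}^{\perp}$ supported there form a line.
This line contains the nonzero vector of cofactors of the last row of $\tilde{K}_k$ on the columns $B \cup \{i\}$.
These cofactors lie in $\{0, \pm 1\}$, so they form $\pm y$.
Moreover, $\langle y, g_k^{\perp} \rangle = \langle y, \tilde{g}_k \rangle$ is a flag minor up to sign, and so lies in $\{0, \pm 1\}$.
Lemma~\ref{lem:hadamard} now applies.
\end{IEEEproof}

When $4|q$, no algebraic assumption on the kernel is needed: a better exponent forces new polarization levels.

\begin{corollary}
\label{cor:four}
Let $4|q$, and let $K$ be any kernel over $\Z_q$ with $\mathsf{E}(K) > 1/2$.
Then \eqref{eq:intermediate} holds for every ordinary erasure channel with $0 < \eps_1 < 1$. In particular, $\mu^{(n)}$ does not converge to $\eps^{\ast}$.
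\end{corollary}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:four}]
Suppose that \eqref{eq:intermediate} fails for one such channel.
By Theorem~\ref{th:dist}(ii) with $p = 2$, the kernel $K \bmod 2^r$ is erasure-preserving, and by Theorem~\ref{th:char}(b) so is $K \bmod 4$.
Multiplication by $q/4$ embeds the words of $K \bmod 4$ among those of $K$, preserving their supports and their last nonzero coefficient positions.
Hence $\mathsf{E}(K) \le \mathsf{E}(K \bmod 4) \le 1/2$, a contradiction.
\end{IEEEproof}

The following integer form of the Reed--Solomon kernel of \cite{mori} shows why $q$ has to be even.

\begin{example}
\label{ex:pascal}
Let $g_k = \big( \binom{i-1}{k-1} \big)_{i \in [\ell]}$.
The flag minor on $\{ i_1 < \dots < i_k \}$ is the integer $\prod_{j < j'} (i_{j'} - i_j) / \prod_{j < k} j!$, all of whose prime factors are less than $\ell$.
If no prime factor of $q$ is less than $\ell$, every flag minor is a unit.
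The kernel is then erasure-preserving, with $f_k(S) = 1$ exactly when $|S| \ge k$.
So $D_k = \ell - k + 1$ and $\mathsf{E}(K) = \ln(\ell!)/(\ell \ln \ell)$.

For $\ell = 3$, the rows are $(1,1,1)$, $(0,1,2)$, $(0,0,1)$, and the exponent is $0.5436\ldots$ for every odd $q$.
For $q = 4$, the same matrix has $\Delta(\{1,3\}) = 2$, and it maps the pattern $(4,1,4)$ to $(\phi_1, \phi_2, \phi_3) = (4,2,2)$.
\end{example}

All binary kernels are erasure-preserving, and some have exponent above $1/2$ \cite{ksu}.
Together with Theorem~\ref{th:exponent} and Example~\ref{ex:pascal}, this settles for every $q$ whether Ar{\i}kan's kernel is optimal.

\begin{corollary}
\label{cor:dichotomy}
An erasure-preserving kernel over $\Z_q$ with exponent above $1/2$ exists if and only if $q = 2$ or $q$ is odd.
\end{corollary}

Theorem~\ref{th:exponent} bounds a geometric mean, which is what matters when one kernel is iterated.
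It leaves open the possibility that a single long transform has a positive fraction of its partial distances near $\ell^{0.9}$, say, compensated by small ones that a code would freeze.
The next theorem rules this out.

\begin{theorem}
\label{th:strong}
Let $q \ge 4$ be even. Every erasure-preserving kernel of size $\ell$ over $\Z_q$ satisfies
\begin{align}
\frac{1}{\ell} \sum_{k=1}^{\ell} \Big( \ln \frac{D_k}{\sqrt{\ell}} \Big)^{+} \le 7 \, \lceil \log_2 \ell \rceil^{3/4} .
\label{eq:strong}
\end{align}
In particular, all but $\mathrm{o}(\ell)$ partial distances are at most $\ell^{1/2 + \mathrm{o}(1)}$, uniformly in $q$ and in the kernel.
\end{theorem}

To prove it, we bisect the flag $(X_k)$ repeatedly, and show that each bisection increases a certain potential only slightly.
Fix a finite set $I$ with positive weights $(w_i)$.
For regular subspaces $X \subset Y \subset \R^I$, the space $Y/X$ carries the lattice $\Lambda(Y/X) \coloneqq (Y \cap \Z^I)/(X \cap \Z^I)$ and the quadratic form
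\begin{align}
Q(y + X) \coloneqq \min_{x \in X} \sum_{i \in I} w_i (y_i + x_i)^2 .
\end{align}
For a subgroup $\Lambda'$ of this lattice, let $\det_Q \Lambda'$ be the Gram determinant of a basis, with value $1$ for the zero subgroup.
The potential is
\begin{align}
F_{Y/X}(t) \coloneqq \sup_{\Lambda' \subset \Lambda(Y/X)} \big( t \rank \Lambda' - \ln {\det}_Q \Lambda' \big) \qquad (t \in \R) .
\end{align}
Up to normalization, it is the Legendre transform of the canonical polygon of Stuhler and Grayson \cite{grayson}.
For regular subspaces $X \subset Y \subset Z$, put
\begin{align}
G(t) \coloneqq F_{Y/X}(t) + F_{Z/Y}(t) - F_{Z/X}(t) .
\end{align}
We first bound $G$ in terms of the number of positions.

\begin{lemma}
\label{lem:few}
Let $\eta(t) \coloneqq \sum_{i \in I} \ln \big( 1 + \mathrm{e}^{-|t - \ln w_i|} \big)$.
Then $G(t) \le 4 \eta(t)$ for all $t$, and $\int_{\R} 4 \eta(t) \, \mathrm{d}t \le 7 |I|$.
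\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:few}]
Each summand of $\eta$ has integral $\pi^2/6$, which gives the second claim.
For the first, we may assume $t = 0$ after multiplying the weights by $\mathrm{e}^{-t}$.
Put
\begin{align}
H = \{ i : w_i > 1 \} , \qquad L = I \setminus H , \qquad \alpha = \prod_{i \in H} (1 + w_i^{-1}) , \qquad \beta = \prod_{i \in L} (1 + w_i) ,
\end{align}
so that $\alpha \beta = \mathrm{e}^{\eta(0)}$.
We claim that arbitrary subspaces $A \subset A'$ satisfy
\begin{gather}
b(A|_H) \, b(A[L]) \le b(A) \le \alpha \beta \, b(A|_H) \, b(A[L]) ,
\label{eq:split} \\
b(A|_H) \le \alpha \, b(A'|_H) , \qquad b(A'[L]) \le \beta \, b(A[L]) .
\label{eq:nested}
\end{gather}
The first inequality holds because the union of information sets of $A|_H$ and $A[L]$ is an information set of $A$.
For the others, note that any $B_1 \subset H$ and $B_2 \subset L$ satisfy
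\begin{align}
\sum_{S \subset B_1} w^S \le \alpha \, w^{B_1} , \qquad \sum_{B_2 \subset S \subset L} w^S \le \beta \, w^{B_2} .
\label{eq:subsets}
\end{align}
If $B$ is an information set of $A$, then $B \cap H$ is contained in an information set of $A|_H$, and $B \cap L$ contains one of $A[L]$.
With \eqref{eq:subsets}, this gives the rest of \eqref{eq:split}.
Similarly, each information set of $A|_H$ is contained in one of $A'|_H$, and each information set of $A'[L]$ contains one of $A[L]$.
This gives \eqref{eq:nested}.

We next show that every pair of regular subspaces $X \subset Y$ satisfies
\begin{align}
\ln \frac{b(X[L])}{b(Y[L])} \le F_{Y/X}(0) \le \ln \frac{b(X[L])}{b(Y[L])} + 2 \eta(0) .
\label{eq:sandwich}
\end{align}
The lattice $\Lambda(Y[L]/X[L])$ embeds in $\Lambda(Y/X)$, and the embedding does not increase the quadratic form.
By (R1) and (R2), its image has determinant at most $b(Y[L])/b(X[L])$, which proves the lower bound.

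For the upper bound, let $\Lambda'$ be any subgroup, $\Gamma \subset Y \cap \Z^I$ its preimage, and $A$ the real span of $\Gamma$, so that $X \subset A \subset Y$.
The maximal minors of a basis of $\Gamma$ are integers, and they are nonzero on the information sets of $A$.
By the Cauchy--Binet formula, $\Gamma$ has Gram determinant at least $b(A)$.
Therefore
\begin{align}
{\det}_Q \Lambda' \ge \frac{b(A)}{b(X)}
\overset{\eqref{eq:split}}{\ge} \frac{b(A|_H) \, b(A[L])}{\alpha \beta \, b(X|_H) \, b(X[L])}
\overset{\eqref{eq:nested}}{\ge} \frac{b(Y[L])}{(\alpha \beta)^2 \, b(X[L])} ,
\end{align}
which proves \eqref{eq:sandwich}.
Finally, apply the upper bound of \eqref{eq:sandwich} to $Y/X$ and $Z/Y$, and the lower bound to $Z/X$.
The logarithms cancel, leaving $G(0) \le 4 \eta(0)$.
\end{IEEEproof}

After many bisections, $\dim Z/X$ is far smaller than $|I|$, so we must remove the dependence on $|I|$.
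We do this by random deletion, contraction, and reweighting, a method due to Li and Schild \cite{li} for graphs.
We need only control of determinants, and give a direct proof.

\begin{lemma}
\label{lem:sparsify}
Let $X \subset Y \subset Z$ be regular and $m = \dim Z/X \ge 1$. For every integer $\rho \ge 4$ and every $T > 0$,
\begin{align}
\int_0^T G(t) \, \mathrm{d}t \le 7 m \Big( \rho + \frac{T}{\sqrt{\rho}} \Big) .
\end{align}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:sparsify}]
The three potentials in $G$ depend only on the lattice $\Lambda(Z/X)$, the subspace $Y/X$, and the form $Q$ on $Z/X$.
Indeed, $\Lambda(Y/X)$ is the intersection of this lattice with $Y/X$, and $\Lambda(Z/Y)$ is the corresponding quotient, with the quotient form.
We shall remove positions while keeping the lattice and the subspace fixed.

\emph{Changing one weight.}
Use the inner product $\sum_i w_i x_i y_i$ on $\R^I$.
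Represent each class of $Z/X$ by its vector $z$ orthogonal to $X$, and put $\xi_i(z) \coloneqq \sqrt{w_i} \, z_i$, so that $Q = \sum_i \xi_i^2$.
Let $a_i$ and $\kappa_i$ be the squared lengths of the projections of the normalized $i$th coordinate vector onto $X$ and onto $Z \cap X^{\perp}$.
Then $\kappa_i = \max \xi_i^2 / Q$ and $\sum_i \kappa_i = m$.

Multiply $w_i$ by $\lambda$.
Among the vectors $x \in X$ with $\sqrt{w_i} \, x_i = \tau$, the least squared length in the old weights is $\tau^2 / a_i$; if $a_i = 0$, only $\tau = 0$ occurs.
Hence the new form is
\begin{align}
Q + \min_{\tau} \Big( \frac{\tau^2}{a_i} + (\lambda - 1)(\xi_i + \tau)^2 \Big) = Q + \theta(\lambda) \, \xi_i^2 , \qquad \theta(\lambda) \coloneqq \frac{\lambda - 1}{1 + (\lambda - 1) a_i} ,
\end{align}
and its determinant is $1 + \theta(\lambda) \kappa_i$ times that of $Q$.
As $\lambda$ runs from $0$ to $\infty$, the value $\theta(\lambda)$ increases continuously from $-1/(1 - a_i)$ to $1/a_i$.
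Put $\theta_i \coloneqq 1/\max\{ a_i, 1 - a_i \} \le 2$.
Then both values $\pm \theta_i$ are attained for $\lambda \in [0, \infty]$, and at least one is attained at an endpoint.
The endpoint $0$ occurs only if $a_i \le 1/2$, and $\infty$ only if $a_i \ge 1/2$.

If $\kappa_i \le 1/4$, an endpoint amounts to removing position $i$, as follows.
\begin{itemize}
\item
For $\lambda = 0$, restrict $X, Y, Z$ to $I \setminus \{i\}$.
Since $a_i + \kappa_i < 1$, the $i$th coordinate vector is not in $Z$.
So the restriction is injective on $Z$, and by (R2) it identifies the integer vectors.
\item
For $\lambda = \infty$, replace each of $X, Y, Z$ by its subspace vanishing at $i$.
Since $a_i > 0$, (R3) gives an integer vector $x^0 \in X$ with $x_i^0 = 1$.
The map $z \mapsto z - z_i x^0$ identifies the old and new quotients, lattices, and subspaces.
\end{itemize}
In both cases the new spaces are regular by (R2), and their form is $Q + \theta(\lambda) \xi_i^2$.

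\emph{The random process.}
While the number $N$ of positions exceeds $\rho m$, choose $i$ with $\kappa_i \le m/N \le 1/4$.
Replace the current form $Q$ by $Q \pm \theta_i \xi_i^2$ with a fair random sign, realized as above.
Each step removes a position with probability at least $1/2$, so the expected number of steps at each $N$ is at most $2$.
From now on $Q$ denotes the initial form, and primes denote the objects of the final system, which has at most $\rho m$ positions.

The successive forms are a martingale of positive definite forms, so Fatou's lemma gives
\begin{align}
\Ex Q' \preceq Q .
\label{eq:fatou}
\end{align}
Since $\theta_i \kappa_i \le 2m/N \le 1/2$, a step lowers the log-determinant on average by
$-\frac{1}{2} \ln(1 - \theta_i^2 \kappa_i^2) \le 8 m^2 / (3 N^2)$.
These increments are bounded, and the number of steps has finite mean.
Thus, if $\sigma_1, \dots, \sigma_m$ are the eigenvalues of $Q'$ relative to $Q$, optional stopping gives
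\begin{align}
- \Ex \sum_{j=1}^{m} \ln \sigma_j \le \sum_{N > \rho m} \frac{16 m^2}{3 N^2} \le \frac{6m}{\rho} .
\end{align}
Put $\chi_j \coloneqq \sigma_j - 1 - \ln \sigma_j \ge 0$.
By \eqref{eq:fatou}, we have $\Ex \sum_j \sigma_j \le m$, and so $\Ex \sum_j \chi_j \le 6m/\rho$.
If $v \coloneqq -\ln \sigma_j \ge 0$, the inequality $\mathrm{e}^{-v} \ge (2-v)/(2+v)$ gives $\chi_j \ge v^2/(2+v)$, whence $v \le \chi_j + \sqrt{2 \chi_j}$.
By the Cauchy--Schwarz inequality and $\rho \ge 4$,
\begin{align}
\Ex \sum_{j=1}^{m} (-\ln \sigma_j)^{+} \le \frac{6m}{\rho} + \sqrt{\frac{12 m^2}{\rho}} \le \frac{7m}{\sqrt{\rho}} .
\label{eq:distortion}
\end{align}

\emph{Comparing the potentials.}
By eigenvalue interlacing, every subgroup $\Lambda'$ satisfies $\det_{Q'} \Lambda' \ge \det_Q \Lambda' \prod_j \min\{1, \sigma_j\}$.
Hence \eqref{eq:distortion} gives
\begin{align}
\Ex F'_{Z/X}(t) \le F_{Z/X}(t) + \frac{7m}{\sqrt{\rho}} .
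\label{eq:parent}
\end{align}
Inequality \eqref{eq:fatou} passes to the restricted forms on $Y/X$.
It also passes to the quotient forms on $Z/Y$, because the mean of a minimum is at most the minimum of the means.
Since $\ln \det$ is concave and increasing, every fixed subgroup $\Lambda'$ of either lattice satisfies $\Ex \ln \det_{Q'} \Lambda' \le \ln \det_Q \Lambda'$.
Consequently,
\begin{align}
F_{Y/X}(t) + F_{Z/Y}(t) \le \Ex \big[ F'_{Y/X}(t) + F'_{Z/Y}(t) \big] \le \Ex F'_{Z/X}(t) + 4 \, \Ex \eta'(t) ,
\end{align}
where the last step is Lemma~\ref{lem:few} for the final system.
With \eqref{eq:parent}, we obtain $G(t) \le 4 \Ex \eta'(t) + 7m/\sqrt{\rho}$.
Integrate over $[0, T]$ and use $\int_{\R} 4 \eta' \le 7 \rho m$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:strong}]
Take the flag $(X_k)$ of the lift in Lemma~\ref{lem:lift}, with all weights equal to $1$.
Gram determinants of integer lattices are at least $1$, so $F_{X_\ell/X_0}(t) = \ell t$ for $t \ge 0$.
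The lattice $\Lambda(X_k/X_{k-1})$ is generated by $\tilde{g}_k$, so $F_{X_k/X_{k-1}}(t) = (t - \ln c_k)^{+}$.

Put $n = \lceil \log_2 \ell \rceil$, $\rho = \lceil 4 \sqrt{n} \rceil$, and $T = \rho^{3/2}$.
Split the flag into two nearly equal parts, and repeat until all quotients have dimension one.
This takes $n$ rounds, and the quotients split in any one round have total dimension at most $\ell$.
Summing Lemma~\ref{lem:sparsify} over all splittings, the intermediate potentials cancel, and
\begin{align}
\int_0^T \Big( \sum_{k=1}^{\ell} (t - \ln c_k)^{+} - \ell t \Big) \mathrm{d}t \le 14 \rho \ell n .
\end{align}
By \eqref{eq:det}, the integrand equals $\sum_k (\ln c_k - t)^{+}$, which is at least $\sum_k (\ln c_k)^{+} - \ell t$.
As $4 \sqrt{n} \le \rho \le 5 \sqrt{n}$, it follows that
\begin{align}
\frac{1}{\ell} \sum_{k=1}^{\ell} (\ln c_k)^{+} \le \frac{\rho^{3/2}}{2} + \frac{14 n}{\sqrt{\rho}} \le 13 \, n^{3/4} .
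\end{align}
Lemma~\ref{lem:l1} gives $\ln(D_k/\sqrt{\ell}) \le \frac{1}{2} \ln c_k$, and \eqref{eq:strong} follows.
By Markov's inequality, at most $7 \ell n^{-1/8}$ indices have $D_k > \sqrt{\ell} \exp(n^{7/8})$, which is the last assertion.
\end{IEEEproof}

Finally, we translate Theorem~\ref{th:strong} into a bound on the error probability.
A multilevel code chooses nonempty sets $\mathcal{A}_k \subset \Z_q$ and sends $\sum_k u_k g_k$, with the $u_k$ independent and uniform on $\mathcal{A}_k$.
Its rate is $\ell^{-1} \sum_k \log_q |\mathcal{A}_k|$.
For $k = \ell, \dots, 1$, the SC decoder maximizes over $\mathcal{A}_k$ the likelihood of the $k$th synthetic channel given its previous decisions, breaking ties uniformly at random.

\begin{corollary}
\label{cor:sc}
Let $q \ge 4$ be even. On the channel $V_\eps$, every multilevel code of length $\ell$ and rate at least $R > 0$ built on an erasure-preserving kernel of size $\ell$ has SC block error probability at least
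\begin{align}
\frac{1}{2} \, \eps_1^{\, \sqrt{\ell} \, \exp( 7 \lceil \log_2 \ell \rceil^{3/4} / R )} .
\end{align}
For fixed $R > 0$ and $0 < \eps_1 < 1$, this is $2^{-\ell^{1/2 + \mathrm{o}(1)}}$.
\end{corollary}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:sc}]
At least $R \ell$ indices have $|\mathcal{A}_k| \ge 2$.
By \eqref{eq:strong}, one of them has $D_k \le \sqrt{\ell} \exp( 7 \lceil \log_2 \ell \rceil^{3/4} / R )$.
By the proof of Theorem~\ref{th:char}, some word of $g_k + C_{k-1}$ has weight $D_k$.
With probability $\eps_1^{D_k}$, we have $d_i = 1$ throughout its support, and then $\phi_k(\bd) = 1$.
In that event, the likelihood computed from the true $u_{k+1}, \dots, u_\ell$ is constant, so the decision based on it is wrong with probability at least $1/2$.
Whenever that decision is wrong, the SC decoder errs at index $k$ or at an index decoded before it.
\end{IEEEproof}

The power $1/2$ here is optimal, since Ar{\i}kan's transform attains error probability $2^{-\ell^{\beta}}$ for every $\beta < 1/2$ at all rates below capacity \cite{at, sahebi, nasser}.

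\section{Conclusion}

Theorem~\ref{th:char} determined the linear kernels to which the gcd/lcm recursion of \cite{itw, source} extends.
For even composite $q$, Theorem~\ref{th:exponent} showed that Ar{\i}kan's kernel has the best exponent among them, and Theorem~\ref{th:strong} showed that giving up recursion does not help.
These are limits on a class of transforms, and not on the reliability of the channels under arbitrary codes.

Three questions remain open.
For odd composite $q$, we do not know whether erasure-preserving kernels have exponents bounded away from $1$.
For composite $q \equiv 2 \pmod 4$, we do not know whether the asymptotic distribution alone forces $\mathsf{E}(K) \le 1/2$, as it does in Corollary~\ref{cor:four}.
Lastly, the left-hand side of \eqref{eq:strong} is of order $\sqrt{\log \ell}$ for Ar{\i}kan's transform, so the best power of the logarithm lies between $1/2$ and $3/4$.

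\appendix[Proof of Lemma~\ref{lem:hadamard}]

Permuting the coordinates or changing their signs affects neither the hypothesis nor the conclusion, so assume $h_1 = (1, \dots, 1)$.
Suppose that $m < \ell$ and that $X_m$ consists of the vectors constant on each block of a partition of $[\ell]$ into $m$ equal blocks.
This holds for $m = 1$.
The vector $h_{m+1}$ sums to zero on each block, so its signs split each block into two equal halves.
Let $Y$ be the $2m$-dimensional space of vectors constant on each half.
We claim that $X_{2m} = Y$.

If not, take the least $k$ with $h_k \notin Y$, so that $m + 1 < k \le 2m$.
Some half $S$ contains positions $i, i'$ at which $h_k$ differs.
The difference of the two unit vectors is a circuit of $X_{k-1}$, and its inner product with $h_k$ is $\pm 2$.
By hypothesis,
\begin{align}
|\langle y, h_k \rangle| \le 2 \qquad \text{for every circuit } y \text{ of } X_{k-1} .
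\label{eq:two}
\end{align}

The vectors $h_1, \dots, h_{k-1}$ are constant on $S$, and $|S| = \ell/(2m)$.
So the projection of the indicator of $S$ onto $X_{k-1}$ has squared length $(k-1) |S|^2 / \ell < |S|$, and this indicator is not in $X_{k-1}$.
Choose a representative position in each half.
Then some vector of $X_{k-1}^{\perp}$ supported on the representatives is nonzero on $S$.
Decomposing it into circuits, we find a circuit $y$ with the same two properties.
Changing the representatives within their halves turns $y$ into another circuit.

Since $y$ is orthogonal to the block indicators, it has one entry $+1$ and one entry $-1$ in each block that it meets.
Each such block contributes $\pm 2$ to $\langle y, h_{m+1} \rangle = 0$, so $y$ meets an even number of blocks.
Now $h_k$ sums to zero on each block.
Hence it either takes opposite constant values on the two halves of a block, or takes both values on each half.
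In both cases, the representatives in a block met by $y$ can be chosen so that the block contributes $\pm 2$ to $\langle y, h_k \rangle$.
In the block containing $S$, the second case holds, and we may choose the sign.
The other blocks met by $y$ are odd in number, so together they contribute an odd multiple of $2$.
Choosing the same sign in the block of $S$ gives $|\langle y, h_k \rangle| \ge 4$, contrary to \eqref{eq:two}.
This proves the claim.

By repeated doubling, $\ell$ is a power of two, and for $m = \ell/2$ the blocks are pairs.
After permuting the coordinates, we can write
\begin{align}
h_j = (h_j', h_j') , \qquad h_{m+j} = (h_j'', -h_j'') \qquad (1 \le j \le m) ,
\end{align}
where $(h_j')$ and $(h_j'')$ are orthogonal families in $\{\pm 1\}^m$, spanning flags $(X_j')$ and $(X_j'')$.
A circuit $y$ of $X_{j-1}'$ gives the circuit $(y, 0)$ of $X_{j-1}$, and a circuit $y$ of $X_{j-1}''$ gives the circuit $(y, -y)$ of $X_{m+j-1}$.
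So both families satisfy the hypothesis, and by induction on $\ell$ their systems are of Ar{\i}kan type.

Finally, $X_j = \{ (v, v) : v \in X_j' \}$ and $X_{m+j} = \{ (x, x') : x - x' \in X_j'' \}$.
A vector $(v, v)$ vanishes on a set exactly when $v$ vanishes on the pairs meeting that set.
For a given $v$, some $(x, x')$ with $x - x' = v$ vanishes on a set exactly when $v$ vanishes on the pairs contained in that set.
By \eqref{eq:freal}, these are the two relations of Definition~\ref{def:type}. \hfill\IEEEQEDclosed

\end{document}
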